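\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[margin=1in]{geometry}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ascr}{\mathcal A}
\newcommand{\Dscr}{\mathcal D}
\newcommand{\Kscr}{\mathcal K}

\begin{document}

\begin{center}
{\Large\bf Motion planning between steady states of semilinear\\[1ex] 1D parabolic equations using winding numbers\\[1ex] and finite-difference approximations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We ask when a semilinear 1D parabolic equation can be transferred from one steady state to another, in a time of our choosing, by a single boundary input confined to a given open interval. The coefficients are piecewise smooth and may be discontinuous. A path of steady states with admissible inputs is known to be sufficient. We give a condition that is necessary and sufficient, assuming that solutions of the stationary ODE do not blow up. Plot the value and the slope, at the controlled end, of the steady states lying between the two given ones, and close this curve by a segment. The transfer is possible exactly when the interval contains the two steady inputs and the input values on the closure of the region of negative winding number. This determines the actuator range needed for each transfer. For $u_t=u_{xx}+g(u)$ with Dirichlet conditions and a $C^2$ function $g$ whose zeros form a bounded set, we obtain a criterion without the assumption on blow-up. The proof uses a finite-difference approximation and a dynamic feedback built from a planar arc. When the nonlinearity is analytic in the state, we also show that every feasible transfer can be performed, in any longer time, by a limit of inputs computed from the finite-difference approximations by flatness.
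\end{abstract}

\section{Introduction}\label{sec1}

Starting up a reactor or changing the set point of a thermal process means moving a partial differential equation (PDE) from one steady state to another with an actuator of limited range. The models are usually nonlinear, and a single input value may sustain several steady states, some of them unstable. Before designing an input, one would like to know whether the available range permits the transfer at all. In this work we answer this question for a class of semilinear 1D parabolic PDEs with one boundary input.

Flatness is a standard tool for designing such inputs, see \cite{LMR,MRR} for linear equations and \cite{GL,LR,LyR,SMJ} for nonlinear ones. The nonlinear results require smallness conditions or restrictions on the flat output. A variant proposed in \cite{OS,UMK} discretizes the PDE in space and applies flatness to the resulting ODE. Chatterjee and Natarajan \cite{CN} proved that the inputs obtained in this way converge for linear equations with discontinuous coefficients, and their paper is our starting point. For a nonlinear equation the discretized ODE is still flat, so without constraints it can be steered between any two steady states. The PDE need not have this property.

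On the question of feasibility, Coron and Tr\'elat \cite{CT} proved that two steady states of $u_t=u_{xx}+g(u)$ can be joined in large time if they lie in the same connected component of the set of steady states. They also showed that this hypothesis cannot simply be dropped. Pighin and Zuazua \cite{PZ} obtained a constrained version by the staircase method, which needs a path of steady states with admissible inputs. Obstructions given by the comparison principle are studied in \cite{PTZ,RZ}. In particular, \cite{PTZ} finds sharp thresholds for reaching the constant states of monostable and bistable equations with two inputs. Without constraints, L\"u and Wang \cite{LW} recently proved global controllability to trajectories for $g(u)=u^3$. To our knowledge, no necessary and sufficient condition was available for a general pair of steady states.

We give such a condition in Theorem \ref{th:main}, for equations whose stationary ODE has no blow-up and for inputs in any open interval. It is read off one planar curve of steady-state boundary data, and it needs no stability or nondegeneracy assumption. Corollary \ref{cor:CT} treats the equation of \cite{CT} for every $C^2$ nonlinearity with a bounded set of zeros, for instance every nonzero polynomial. It determines exactly which transfers between different components are possible. Finally, Theorem \ref{th:flat} shows that for analytic nonlinearities, discretization followed by flatness can perform every feasible transfer if the flat output is chosen suitably.

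The closest results in spirit concern uncontrolled equations. There the monotonicity of the number of sign changes \cite{An88} and the shooting curve \cite{FuR} determine the heteroclinic orbits between hyperbolic equilibria \cite{BF,FR96,FR00,Wo}. Our Proposition \ref{pr:orbit} is a version of Wolfrum's criterion \cite{Wo}. We give a short proof that needs no hyperbolicity. It prescribes the crossings of two solutions, as is done for another purpose in \cite{LW}. Nonnegative winding numbers play a similar role in combinatorial Floer homology \cite{SRS}. The main new step is to turn the constrained control problem into an uncontrolled one. We draw an arc in the admissible strip that crosses the shooting curve as few times as possible, and we realize it by the steady states of a finite-dimensional controller. For this we borrow from Le Calvez \cite{LC} the factorization of a diffeomorphism into twist maps and the associated tridiagonal ODE.

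Section \ref{sec2} states the problem and describes its solution. Section \ref{sec3} studies sign changes in tridiagonal systems, and Section \ref{sec4} constructs the controller. The criterion is proved in Section \ref{sec5} and the result on flatness in Section \ref{sec6}. Section \ref{sec7} contains the corollary and two examples.

{\em Notations and definitions}: A function of $x\in[0,1]$, or of $(x,u)\in[0,1]\times\R$, is piecewise $C^1$ if $[0,1]$ splits into finitely many intervals, over each of which it agrees with a $C^1$ function defined for all $x\in[0,1]$. We write $[a,b]$ for the closed interval with endpoints $a,b$ in either order, and $n\gg1$ for ``all sufficiently large $n$''. A function $y$ of time is Gevrey of order $s$ if $\|y^{(k)}\|_\infty\le C^{k+1}(k!)^s$ for all $k\geq0$.

For a real vector $e$, let $S(e)$ be the number of sign changes after deleting the zero entries. Let $S^+(e)$ be the largest number of sign changes obtainable by assigning signs to those entries. Then $S$ is lower and $S^+$ is upper semicontinuous. A vector $e\ne0$ is {\em regular} if $S(e)=S^+(e)$. Equivalently, its first and last entries are nonzero and each zero entry lies between entries of strictly opposite signs.

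\section{Problem and solution}\label{sec2}

For $x\in[0,1]$ and $t\ge0$ consider
\begin{align}
&u_t=\theta(x)u_{xx}+g(x,u),\label{eq:pde}\\
&\beta_0u(0,t)-\alpha_0u_x(0,t)=0,\qquad \beta_1u(1,t)+\alpha_1u_x(1,t)=f(t),\label{eq:bc}
\end{align}
where $f$ is the input. Throughout, $\theta$, $g$ and $g_u$ are piecewise $C^1$ and $\inf\theta>0$. We normalize so that $\alpha_i^2+\beta_i^2=1$, $\alpha_i\ge0$, and $\beta_i=1$ if $\alpha_i=0$. A term $\sigma(x)u_x$ with $\sigma$ piecewise $C^1$, as in \cite{CN}, can be removed by a change of the space variable. Let $\rho=1/\theta$ and $G=g/\theta$.

Let $\Dscr$ consist of the functions in $H^2(0,1)$ satisfying \eqref{eq:bc} with $f=0$. A solution with input $f\in L^\infty(0,T)$ is a bounded function $u\in C([0,T];L^2(0,1))$ such that
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_0^1\rho u\phi\,dx=\int_0^1\big(u\phi''+G(x,u)\phi\big)dx+\big(\alpha_1\phi(1)-\beta_1\phi'(1)\big)f\qquad\forall\,\phi\in\Dscr.
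\end{equation}
We use the following standard facts. Expansion in the eigenfunctions of $\theta\partial_x^2$ turns \eqref{eq:weak} into the variation of constants formula. Hence solutions are unique, and weak continuity in $t$ suffices in the definition. If $G_u$ is bounded, then solutions exist for all bounded data, and bounded weak-$*$ convergence of the inputs implies $L^2$ convergence of the solutions. In that case two solutions satisfy
\begin{equation}\label{eq:comp}
\|u-\bar u\|_\infty\le C_T\big(\|u(0)-\bar u(0)\|_\infty+\|f-\bar f\|_\infty\big).
\end{equation}
This follows by comparison with multiples of $e^{Ct}m(x)$, where $m>0$ is smooth and makes both boundary expressions in \eqref{eq:bc} larger than $1$. When $G_u$ is unbounded we will {\em cut off} $G$, that is, multiply it by a smooth compactly supported function of $u$.

The flat output is $y=\alpha_0u(0,t)+\beta_0u_x(0,t)$. For $y\in\R$, let $\psi_y$ be the maximal solution of
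\begin{equation}\label{eq:ode}
\psi''+G(x,\psi)=0
\end{equation}
with $\psi(0)=\alpha_0y$ and $\psi'(0)=\beta_0y$. The steady states are those $\psi_y$ which exist on $[0,1]$. Put
$$\Gamma(y)=(\psi_y(1),\psi_y'(1)),\qquad F(p,q)=\beta_1p+\alpha_1q.$$
The input that sustains $\psi_y$ is $F(\Gamma(y))$.

\begin{framed}
\begin{problem}\label{prob}
Let $I\subset\R$ be an open interval, possibly unbounded. Let $v=\psi_a$ and $w=\psi_b$ be distinct steady states whose inputs lie in $I$. Find $T>0$ and a measurable input $f$, with values in a compact subset of $I$, such that the solution of \eqref{eq:pde}--\eqref{eq:bc} with $u(0)=v$ exists on $[0,T]$ and satisfies $u(T)=w$.
\end{problem}
\end{framed}

\subsection{Solution to the motion planning problem}

Our criterion uses the following hypothesis.

\smallskip
\noindent{\bf (H)} Every solution of \eqref{eq:ode} on a subinterval of $[0,1]$ extends to $[0,1]$.
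\smallskip

\noindent It holds if $g$ grows at most linearly. It also holds if $G=G(u)$ has a primitive bounded below by $-C(1+|u|)$, by conservation of energy. This includes $u^3$ and $e^u$, for which solutions of the PDE can blow up.

Under (H), $\Gamma$ is a $C^1$ embedding, because the flow of \eqref{eq:ode} is a diffeomorphism. Form a loop by following $\Gamma(y)$ from $y=a$ to $y=b$ and returning along the straight segment. For $P$ off the loop, let $W(P)$ be the winding number of the loop around $P$, counted counterclockwise. Define the compact interval
\begin{equation}\label{eq:J}
J=\text{closed convex hull of }\ \{F(\Gamma(a)),F(\Gamma(b))\}\cup\{F(P)\mid W(P)<0\}.
\end{equation}
We prove in Theorem \ref{th:main} that, under (H),
$$\text{Problem \ref{prob} has a solution}\quad\Longleftrightarrow\quad J\subset I.$$

\begin{remark}\label{rm:local}
The inclusion $J\subset I$ holds if and only if $W\ge0$ on both sides of the curve at each point $\Gamma(y)$, $y\in[a,b]$, with $F(\Gamma(y))\notin I$. Indeed, if $J\subset I$ then $F\notin J$ near such a point, so $W\geq0$ there. If $J\not\subset I$, then $F$ has an extreme value outside $I$ on the closure of $\{W<0\}$. This value is attained on the loop but not on the segment, so it is attained at such a point. The argument applies to any $C^1$ embedded arc whose endpoints lie in $F^{-1}(I)$.

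The values of $W$ on the two sides differ by $1$, and exchanging $v$ and $w$ changes the sign of $W$. So under (H), transfers in {\em both} directions are possible exactly when $F(\Gamma([a,b]))\subset I$. This is the path condition of \cite{CT,PZ}.
\end{remark}

Next we introduce the finite-difference approximation. Let $h=1/(n+1)$ and $x_j=jh$. We take $n\geq2$ so large that $\nu_i=\alpha_i+h\beta_i>0$ for $i=0,1$. The scheme is
\begin{align}
&\rho(x_j)\dot u_j=h^{-2}(u_{j+1}-2u_j+u_{j-1})+G(x_j,u_j),\qquad 1\le j\le n,\label{eq:fd}\\
&\beta_0u_0-\alpha_0\frac{u_1-u_0}{h}=0,\qquad \beta_1u_{n+1}+\alpha_1\frac{u_{n+1}-u_n}{h}=f_n.\label{eq:fdbc}
\end{align}
It is flat. Given a smooth function $y(t)$, the recursion
\begin{equation}\label{eq:flat}
u_0=\alpha_0y,\quad u_1=\nu_0y,\quad u_{j+1}=2u_j-u_{j-1}+h^2\big(\rho(x_j)\dot u_j-G(x_j,u_j)\big)
\end{equation}
produces a solution, and \eqref{eq:fdbc} gives its input $f_n$. A constant $y$ gives a steady state, for which we set $\Gamma_n(y)=(u_{n+1},(u_{n+1}-u_n)/h)$. We denote the steady states for $y=a,b$ by $v^n,w^n$, and we define $W_n$ and $J_n$ as above with $\Gamma_n$ in place of $\Gamma$.

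Suppose that $g$ is analytic in $u$, in the sense of Section \ref{sec6}, and that Problem \ref{prob} has a solution. We prove in Theorem \ref{th:flat} that there is then a Gevrey function $y$, independent of $n$, whose inputs $f_n$ converge at the rate $O(h)$ to a solution of Problem \ref{prob}. We do not obtain a closed formula for $y$ or an estimate of the transfer time.

\section{Sign changes in tridiagonal systems}\label{sec3}

In this section we study a class of ODEs which contains both the scheme and the closed-loop system of Section \ref{sec4}. A {\em chain} of length $N$ is a system
\begin{equation}\label{eq:chain}
\dot z_j=\Phi_j(z_{j-1},z_j,z_{j+1}),\qquad 1\le j\le N,
\end{equation}
where each $\Phi_j\in C^1(\R^3)$ has a bounded gradient and $\partial_1\Phi_j,\partial_3\Phi_j\ge\delta>0$. The boundary values $z_0$ and $z_{N+1}$ are prescribed. A {\em profile} is a vector $\psi=(\psi_0,\ldots,\psi_{N+1})$ at which every $\Phi_j$ vanishes. An {\em equilibrium} is a profile with $\psi_0=\psi_{N+1}=0$.

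For profiles, the map $(\psi_{j-1},\psi_j)\mapsto(\psi_j,\psi_{j+1})$ is a diffeomorphism of $\R^2$ with Jacobian $\partial_1\Phi_j/\partial_3\Phi_j>0$. So any two consecutive entries can be prescribed, and they determine the profile. If $e$ is the difference of two distinct profiles, then
\begin{equation}\label{eq:simple}
e_j=0,\ \ 1\le j\le N\quad\Longrightarrow\quad e_{j-1}e_{j+1}<0.
\end{equation}
Let $\psi^\eta$ be the profile with $\psi_0=0$ and $\psi_1=\eta$, and write $\pi\psi=(\psi_N,\psi_{N+1})$.

We need the following classical result \cite{Sch,Sm}, see \cite{MS} for measurable coefficients. Let $A(t)$ be a locally bounded measurable tridiagonal matrix whose entries next to the diagonal are bounded below by a positive constant. Then every nonzero solution of $\dot e=A(t)e$ satisfies
\begin{equation}\label{eq:sturm}
S^+(e(t_2))\le S(e(t_1))\qquad\forall\,t_1<t_2.
\end{equation}

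\subsection{Preliminary lemmas}

In the next two lemmas, sign changes are counted over all the indices $0,\ldots,N+1$.

\begin{framed}
\begin{lemma}\label{lm:mono}
Let $z$ solve \eqref{eq:chain} with $z_0=0$ and $z_{N+1}$ bounded, and let $\psi$ be a profile. Suppose that $z_{N+1}-\psi_{N+1}$ either vanishes identically, or has a fixed sign and is bounded away from zero. Then $S(z(t)-\psi)$ is nonincreasing. If it is constant on $\R$ and $(z_1,\ldots,z_N)$ is not, then $(z_j(t),z_{j+1}(t))\ne(\psi_j,\psi_{j+1})$ for all $t$ and $0\le j<N$.
\end{lemma}
\end{framed}
\begin{proof}
By the mean value theorem, the interior entries of $e=z-\psi$ solve linear tridiagonal equations. Delete a boundary entry of $e$ if it is zero. Otherwise replace it by its sign $\epsilon$ and absorb its modulus into the coefficient of the neighbouring equation. In that case append the true equation $\dot\epsilon=e_i-(\epsilon e_i)\epsilon$, where $i\in\{1,N\}$ is the neighbouring index and $-\epsilon e_i$ is regarded as a diagonal coefficient. Then \eqref{eq:sturm} applies to the resulting vector $\tilde e$, unless $\tilde e\equiv0$, and gives the first claim.

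In the second case, \eqref{eq:sturm} shows that $\tilde e(t)$ is regular for all $t$. So its first entry is nonzero and no two consecutive entries vanish.
\end{proof}

Suppose that $z$ has zero boundary values and converges to an equilibrium $p\ne\psi$ as $t\to\infty$ or as $t\to-\infty$. Then \eqref{eq:simple} gives
\begin{equation}\label{eq:lim}
S(z(t)-\psi)\to S(p-\psi).
\end{equation}

\begin{framed}
\begin{lemma}\label{lm:wind}
Let $v=\psi^{\eta_0}$ and $w=\psi^{\eta_1}$, and let $\gamma$ be the arc $\eta\mapsto\pi\psi^\eta$ from $\eta_0$ to $\eta_1$. Let $\omega$ be a path from $\pi w$ to $\pi v$, and let $\psi$ be a profile with $\pi\psi\notin\gamma\cup\omega$. Suppose that $\omega$ lies strictly above, strictly below, or within the horizontal line through $\pi\psi$. Then $S(v-\psi)-S(w-\psi)$ is twice the winding number around $\pi\psi$ of $\gamma$ followed by $\omega$.
\end{lemma}
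\end{framed}
\begin{proof}
Let $e=\psi^\eta-\psi$, and let $\vartheta(\eta)$ be a continuous argument of $(e_N,e_{N+1})\neq0$. The entry $e_0$ does not depend on $\eta$. By \eqref{eq:simple}, $S(e)$ is locally constant where $e_{N+1}\ne0$. Near a zero of $e_{N+1}$ it equals a constant, plus $1$ when $e_Ne_{N+1}<0$. Hence $S(e)+\lfloor\vartheta/\pi\rfloor$ is constant along $\gamma$. Continuing the argument along $\omega$ does not change $\lfloor\vartheta/\pi\rfloor$. The total increase of $\vartheta$ is $2\pi$ times the winding number, and the claim follows.
\end{proof}

\subsection{Connecting orbits}

\begin{framed}
\begin{proposition}\label{pr:orbit}
Let $v\ne w$ be equilibria of a chain and let $k=S(w-v)$. Suppose that there is no equilibrium $p$ with $p_1$ strictly between $v_1$ and $w_1$ and $S(p-v)=S(p-w)=k$. Then there is a solution on $\R$, with zero boundary values, which tends to one of $v,w$ as $t\to-\infty$ and to the other as $t\to\infty$.
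\end{proposition}
\end{framed}
\begin{proof}
We omit the zero boundary entries and work in $\R^N$. By \eqref{eq:simple}, the difference of two distinct equilibria is regular. Let $\Ascr$ be the set of measurable tridiagonal matrix functions on $\R$ whose entries obey the same bounds as the partial derivatives of the $\Phi_j$. This set is weak-$*$ sequentially compact. The solutions of $\dot d=Ad$ depend continuously on $A\in\Ascr$ for weak-$*$ convergence. We proceed in three steps.

\noindent{\bf Step 1.} We construct solutions on long finite intervals. Split the indices into $k+1$ consecutive blocks, on each of which $e=w-v$ does not change sign and is not identically zero. Let $E$ be the span of the restrictions of $e$ to the blocks. Choose an index $i_l$ with $e_{i_l}\neq0$ in each block, $0\le l\le k$, and define $L:\R^N\to\R^k$ by
$$(L\xi)_l=\xi_{i_l}/e_{i_l}-\xi_{i_0}/e_{i_0}.$$
Then $\dim E=k+1$ and $e\in E\cap\ker L$. Moreover $S\le k$ on $E$ and $S^+\ge k$ on $\ker L$.

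Fix $\tau>1$. For $A\in\Ascr$ and $\xi\in E$, solve $\dot d=Ad$ with $d(-\tau)=\xi$ and set $M_A\xi=(Ld(\tau),d_1(0))\in\R^{k+1}$. If $\xi\ne0$ and $M_A\xi=0$, then $d(0)$ is not regular, and \eqref{eq:sturm} gives the contradiction
\begin{equation}\label{eq:contra}
k\le S^+(d(\tau))\le S(d(0))<S^+(d(0))\le S(d(-\tau))\le k.
\end{equation}
So each $M_A$ is invertible, and the inverses are uniformly bounded by compactness.

Let $z$ solve \eqref{eq:chain} with $z(-\tau)=v+\xi$. Let $A[\xi]\in\Ascr$ be the average of the Jacobian over the segment from $v$ to $z(t)$, so that $z-v$ solves $\dot d=A[\xi]d$. The map $\xi\mapsto M_{A[\xi]}^{-1}(0,e_1/2)$ from $E$ to $E$ is continuous and bounded. By Brouwer's theorem it has a fixed point. The corresponding solution $z^\tau$ satisfies
$$z^\tau_1(0)=(v_1+w_1)/2,\qquad z^\tau(-\tau)-r\in E,\qquad z^\tau(\tau)-r\in\ker L$$
for both $r=v$ and $r=w$. By \eqref{eq:sturm}, $S(z^\tau(t)-r)=S^+(z^\tau(t)-r)=k$ for $|t|<\tau$. In particular $z_1^\tau$ stays between $v_1$ and $w_1$.

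\noindent{\bf Step 2.} We let $\tau\to\infty$. There is a constant $C$ such that $|d(0)|\le C|d_1(0)|$ whenever $\dot d=Ad$, $A\in\Ascr$ and $S(d(-1))\le k\le S^+(d(1))$. Otherwise, compactness and semicontinuity would give such a solution with $|d(0)|=1$ and $d_1(0)=0$, and \eqref{eq:contra} would follow with $\tau=1$.

Applying this estimate to time translates of $z^\tau-v$ bounds $z^\tau$ on $[1-\tau,\tau-1]$, uniformly in $\tau$. A subsequence therefore converges to a bounded solution $z$ on $\R$ with $z_1(0)=(v_1+w_1)/2$. For every $p$ in the closure of its range we have
$$p_1\in[v_1,w_1],\qquad S(p-r)\le k\le S^+(p-r)\quad\text{for }r=v,w.$$
By the hypothesis, the only equilibria with these properties are $v$ and $w$. In particular $z$ is not constant.

\noindent{\bf Step 3.} We identify the limits of $z$, starting with Smillie's argument \cite{Sm}. The function $\dot z\ne0$ solves a linear system with matrix in $\Ascr$. By \eqref{eq:sturm} it is regular for large $|t|$. So $z_1$ is monotone near $\pm\infty$ and has limits $\eta_\pm$. Any limit of time translates of $z$ towards $\pm\infty$ is a solution with constant first entry $\eta_\pm$. The equations \eqref{eq:chain}, read in order, show that it is the equilibrium $\psi^{\eta_\pm}$. Thus $z$ converges at each end to $v$ or to $w$.

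Suppose that the two limits coincide, and take $\psi=\psi^{z_1(0)}$. By Lemma \ref{lm:mono} and \eqref{eq:lim}, $S(z(t)-\psi)$ is constant. This contradicts the last claim of that lemma for $j=0$ and $t=0$.
\end{proof}

\section{A controller for the semi-discrete system}\label{sec4}

In this section $G_u$ is bounded and $n$ is fixed. Put $z_j=u_j$ for $1\le j\le n$, and let $z_0$ and $z_{n+1}$ be the left sides of the two equations in \eqref{eq:fdbc}. Then
\begin{equation}\label{eq:ghost}
u_0=(\alpha_0z_1+hz_0)/\nu_0,\qquad u_{n+1}=(\alpha_1z_n+hz_{n+1})/\nu_1.
\end{equation}
So the scheme is a chain of length $n$ with boundary values $z_0=0$ and $z_{n+1}=f_n$. We call $(p,q)=(u_{n+1},(u_{n+1}-u_n)/h)$ the {\em right data} of a profile $\psi$. We have
$$\pi\psi=B(p,q):=(p-hq,\,F(p,q)),\qquad\det B=\nu_1>0.$$
Thus $B$ preserves winding numbers and makes the input the vertical coordinate. We will append further nodes to this chain so that Proposition \ref{pr:orbit} applies to $v^n$ and $w^n$. Two lemmas about planar arcs are needed.

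\begin{framed}
\begin{lemma}\label{lm:arc}
Let $K\subset\R^2$ be open and convex. Let $\gamma\not\subset K$ be a $C^1$ embedded arc with endpoints in $K$. Then there is a smooth embedded arc $\omega\subset K$ with the same endpoints and transversal to $\gamma$, such that $\gamma$ leaves $K$ between any two points of $\gamma\cap\omega$.
\end{lemma}
\end{framed}
\begin{proof}
By general position, there are smooth embedded arcs in $K$ which join the endpoints and are transversal to $\gamma$ at all common points. Each has finitely many common points with $\gamma$. Choose $\omega$ with the fewest.

Suppose that the piece $\gamma'$ of $\gamma$ between two consecutive common points $P,Q$ lies in $K$. Since $\gamma\not\subset K$, at most one of $P,Q$ is an endpoint. Replace the part of $\omega$ between $P$ and $Q$ by an arc running closely alongside $\gamma'$, and round the corners. The result lies in $K$. It is embedded because the interior of $\gamma'$ misses $\omega$.

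The new arc needs at most one transversal common point with $\gamma$ near $\gamma'$. If $P$ or $Q$ is an endpoint, it is that point. Otherwise a single crossing is needed only when the two retained parts of $\omega$ arrive on opposite sides of $\gamma$. This contradicts minimality.
\end{proof}

We call a map $(\xi,\eta)\mapsto(\eta,\varphi(\xi,\eta))$ {\em elementary} if $\varphi$ is smooth, has a bounded gradient and satisfies $\sup\partial_\xi\varphi<0$.

\begin{framed}
\begin{lemma}\label{lm:twist}
Every smooth embedded compact arc in $\R^2$ is mapped onto a segment of the horizontal axis by a finite composition of elementary maps.
\end{lemma}
\end{framed}
\begin{proof}
The arc is isotopic to such a segment, since it can be shrunk to a nearly straight piece. Extend the isotopy to a compactly supported isotopy of the plane and cut it into short steps. It suffices to factor one step, which is a compactly supported diffeomorphism $C^1$-close to the identity. Such a map equals $V\circ H$, where $V$ and $H$ are of the same kind, $V$ changes only the second coordinate and $H$ only the first.

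The rotation $Q(\xi,\eta)=(\eta,-\xi)$ is elementary, and so is $V\circ Q$. Since $Q^4$ is the identity, $V=(V\circ Q)\circ Q^3$ is a composition of elementary maps. So is $H=Q^3\circ V'\circ Q$, because $V'=Q\circ H\circ Q^{-1}$ changes only the second coordinate.
\end{proof}

The next theorem is the main result of this section.

\begin{framed}
\begin{theorem}\label{th:disc}
Let $I',I''$ be bounded open intervals with $J_n\subset I'$ and $\overline{I'}\subset I''$, and suppose that $F(\Gamma_n([a,b]))\not\subset I'$. Let $D$ be an open disc containing $\Gamma_n([a,b])$. Then \eqref{eq:fd}--\eqref{eq:fdbc} has a solution on $\R$, with input in $I''$, which tends to $v^n$ as $t\to-\infty$ and to $w^n$ as $t\to\infty$. For every $t$ and $1\le j<n$, the profile whose entries $j$ and $j+1$ are $u_j(t)$ and $u_{j+1}(t)$ has its right data in $D$.
\end{theorem}
\end{framed}
\begin{proof}
{\bf Step 1.} We define the controller. Apply Lemma \ref{lm:arc} to $\gamma=B\Gamma_n([a,b])$ and $K=BD\cap(\R\times I')$ to obtain $\omega$. Let $\varphi_1,\ldots,\varphi_m$ be the functions given by Lemma \ref{lm:twist}. Thus for $(\xi_0,\xi_1)\in\omega$, the recursion $\xi_{i+1}=\varphi_i(\xi_{i-1},\xi_i)$ ends with $\xi_{m+1}=0$. Let $R_1$ bound the moduli of all these $\xi_i$ and of the coordinates of the points of $BD$, and let $R_2=R_1+1$.

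Choose a smooth odd function $\mu$ with bounded derivative, vanishing on $[-R_1,R_1]$, such that
\begin{equation}\label{eq:mu}
\mu(R_2)>R_2+\max_i\ \max_{|\xi|,|\eta|\le R_2}|\varphi_i(\xi,\eta)|.
\end{equation}
Choose a smooth function $\kappa$, with derivative between two positive constants, which is the identity on $I'$ and maps $[-R_2,R_2]$ into $I''$. The controller is
\begin{equation}\label{eq:ctrl}
\dot\xi_i=\xi_{i+1}-\varphi_i(\xi_{i-1},\xi_i)-\mu(\xi_i)\quad(1\le i\le m),\qquad\xi_0=u_n,\qquad f_n=\kappa(\xi_1).
\end{equation}

With $z_{n+i}=\xi_i$, the closed loop is a chain of length $N=n+m$. Each of its profiles $\psi$ extends a unique profile of the scheme and is determined by the point $P(\psi)=(\psi_n,\kappa(\psi_{n+1}))$. The map $P(\psi)\mapsto(\psi_N,\psi_{N+1})$ is an orientation-preserving diffeomorphism of the plane. It sends $\omega$ onto a segment of the horizontal axis. So $v^n$ and $w^n$ extend to equilibria of the closed loop, which we call $v$ and $w$ in this proof.

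Let $W_\omega$ be the winding number of the loop that follows $\gamma$ and returns along $\omega$. Lemma \ref{lm:wind} gives
\begin{equation}\label{eq:SW}
S(v-\psi)-S(w-\psi)=2W_\omega(P(\psi))\qquad\text{if }P(\psi)\notin\gamma\cup\omega.
\end{equation}

\noindent{\bf Step 2.} We verify the hypothesis of Proposition \ref{pr:orbit}. A point of $\gamma\setminus K$ has a neighbourhood that misses both $\R\times J_n$ and the convex hull of $\omega$. In that neighbourhood $W_\omega=W_n\circ B^{-1}\ge0$ off $\gamma$. Each piece of $\gamma$ between consecutive points of $\gamma\cap\omega$ contains such a point, and $W_\omega$ is constant along each side of the piece. Hence $W_\omega\ge0$ on both sides of every piece. In particular, $W_\omega\ge0$ in all four sectors at every interior crossing of $\gamma$ and $\omega$.

Suppose that $p$ is an equilibrium with $p_1$ strictly between $v_1$ and $w_1$ and $S(p-v)=S(p-w)=k$. The regular vectors $p-v$ and $w-p$ of $\R^N$ start with the same sign and have the same number of sign changes. So they end with the same sign, and $p_N$ is strictly between $v_N$ and $w_N$. Therefore $P(p)$ is an interior crossing of $\gamma$ and $\omega$.

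Near this crossing, $\gamma$ and $\omega$ are the zero sets of the submersions $\psi_0$ and $\psi_{N+1}$. By transversality, these two functions are local coordinates. Take $\psi$ close to $p$ such that $\psi_0$ has the sign of $w_1-p_1$ and $\psi_{N+1}$ has the sign of $w_N-p_N$. Then $S(w-\psi)=k+2$ and $S(v-\psi)=k$. By \eqref{eq:SW}, $W_\omega=-1$ in one of the four sectors, which is a contradiction.

So Proposition \ref{pr:orbit} provides an orbit $z$ joining $v$ and $w$. The two values of $W_\omega$ beside a piece of $\gamma$ are distinct and nonnegative, so $S(v-\psi)>S(w-\psi)$ for some profile $\psi\neq v,w$. By Lemma \ref{lm:mono} and \eqref{eq:lim}, the orbit runs from $v$ to $w$.

\noindent{\bf Step 3.} We prove the bounds. If $P(\psi)\notin BD$, then $W_\omega(P(\psi))=0$. By \eqref{eq:SW}, \eqref{eq:lim} and monotonicity, $S(z(t)-\psi)$ is then constant. Lemma \ref{lm:mono} shows that $(z_j(t),z_{j+1}(t))$ never equals $(\psi_j,\psi_{j+1})$ for $1\le j<n$. This proves the last claim of the theorem, and it gives $|u_n|\le R_1$.

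Finally, $\max_i|\xi_i(t)|<R_2$ for $t$ near $-\infty$. At a first time when some $|\xi_i|$ reached $R_2$, \eqref{eq:mu} and \eqref{eq:ctrl} would give $\frac{d}{dt}|\xi_i|<0$, which is impossible. Hence $|\xi_1|<R_2$ and $f_n\in I''$ at all times.
\end{proof}

\section{Motion planning}\label{sec5}

In this section we pass from the scheme to the PDE. The first two lemmas concern convergence, and the third removes small errors. In all three we assume that $G_u$ is bounded, which implies (H).

\begin{framed}
\begin{lemma}\label{lm:steady}
A profile of the scheme with right data $P$ differs by $O(h)$ from the solution of \eqref{eq:ode} with Cauchy data $P$ at $x=1$. Its difference quotients differ by $O(h)$ from the derivative of that solution. These estimates are uniform for bounded $P$. In the same sense $v^n\to v$ and $w^n\to w$, and $\Gamma_n\to\Gamma$ in $C^1[a,b]$. If $I'$ is an open interval containing $J$, then $J_n\subset I'$ for $n\gg1$.
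\end{lemma}
\end{framed}
\begin{proof}
With $q_j=(u_j-u_{j-1})/h$, a profile satisfies $q_{j+1}=q_j-hG(x_j,u_j)$ and $u_{j+1}=u_j+hq_{j+1}$. In either direction this is a one-step method for \eqref{eq:ode}. Its local error is $O(h^2)$, except at a bounded number of steps next to the break points, where it is $O(h)$. The same holds for the variational equation. The discrete Gronwall inequality gives the convergence statements.

Suppose that $J_n\not\subset I'$ for infinitely many $n$. By Remark \ref{rm:local}, there are $y_n\in[a,b]$ such that $F(\Gamma_n(y_n))\notin I'$ and $W_n<0$ on one side of the curve at $\Gamma_n(y_n)$. Let $y_n\to y_*$ along a subsequence. Then $F(\Gamma(y_*))\notin I'$, so $y_*\neq a,b$.

Choose a small closed rectangle around $\Gamma(y_*)$, disjoint from $F^{-1}(J)$, which $\Gamma$ crosses as a single graph. For $n\gg1$ the discrete loop also meets it in a single graph. Fix a point of the rectangle on each side of $\Gamma$. For $n\gg1$ these points are on opposite sides of $\Gamma_n$, and $W_n=W\ge0$ at both. This is a contradiction.
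\end{proof}

For a solution of the scheme, let $U_n(\cdot,t)$ be the piecewise linear function with values $u_j(t)$ at $x_j$, $1\le j\le n$, which is constant on $[0,h]$ and on $[1-h,1]$.

\begin{framed}
\begin{lemma}\label{lm:conv}
For a sequence $n\to\infty$, consider solutions of \eqref{eq:fd}--\eqref{eq:fdbc} on $[0,T]$ with uniformly bounded initial states and inputs. Along a subsequence, $f_n\to f$ weak-$*$ and $U_n(t)\to u(t)$ weakly in $L^2(0,1)$, uniformly in $t$, where $u$ solves \eqref{eq:pde}--\eqref{eq:bc} with input $f$.
\end{lemma}
\end{framed}
\begin{proof}
The scheme is cooperative. Comparison with $\pm Ce^{Ct}m(x_j)$, where $m$ is as below \eqref{eq:comp}, bounds $u_1,\ldots,u_n$ uniformly. By \eqref{eq:ghost}, $u_0$ and $u_{n+1}$ are bounded too.

Let $\phi\in\Dscr$ be smooth and put $c=\alpha_1\phi(1)-\beta_1\phi'(1)$. Then $\phi(1)=\alpha_1c$ and $\phi(1-h)=\nu_1c+O(h^2)$. When we sum by parts twice, the boundary term at the right end is
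$$h^{-1}\big(u_{n+1}\phi(1-h)-u_n\phi(1)\big)=cf_n+O(h).$$
In the same way, the term at the left end is $O(h)$. Hence
\begin{equation}\label{eq:dweak}
\frac d{dt}\,h\sum_{j=1}^n\rho(x_j)u_j\phi(x_j)=h\sum_{j=1}^n\big(u_j\phi''(x_j)+G(x_j,u_j)\phi(x_j)\big)+cf_n+O(h).
\end{equation}
The quantity differentiated on the left equals $\int\rho U_n\phi\,dx+O(h)$ and is uniformly Lipschitz in $t$. Smooth functions are dense in $\Dscr$, so a diagonal argument gives the asserted weak convergence.

Multiplying \eqref{eq:fd} by $h\chi(x_j)^2u_j$ with $\chi\in C_c^\infty(0,1)$ and summing bounds $U_n$ in $L^2(0,T;H^1_{\rm loc}(0,1))$. Together with the weak convergence and the uniform bound, this gives strong convergence in $L^2((0,1)\times(0,T))$. We can now pass to the limit in \eqref{eq:dweak} and obtain \eqref{eq:weak}.
\end{proof}

The next lemma is a standard consequence of the Carleman estimate in \cite{BDL}, which gives the following result. Consider $e_t=(k(x)e_x)_x+V(x,t)e$ on a bounded interval with Dirichlet conditions, where $k$ is piecewise $C^1$, $\inf k>0$ and $V\in L^\infty$. This equation is null controllable in any time by an $L^2$ source supported in any given open subinterval. The cost is bounded uniformly for $V$ in bounded subsets of $L^\infty$.

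\begin{framed}
\begin{lemma}\label{lm:local}
There is a constant $C$ with the following property. Let $\bar u$ be a solution on the time interval $[0,1]$ with input $\bar f$, and let $u^0\in L^\infty(0,1)$. Then some input $f$ with $\|f-\bar f\|_\infty\le C\|u^0-\bar u(0)\|_\infty$ transfers $u^0$ to $\bar u(1)$ in time $1$.
\end{lemma}
\end{framed}
\begin{proof}
Let $\epsilon=\|u^0-\bar u(0)\|_\infty$. First consider $\rho d_t=d_{xx}+Vd$ with $\|V\|_\infty\le\sup|G_u|$, the boundary conditions \eqref{eq:bc} and $d(0)=u^0-\bar u(0)$. Let $d^0$ be the solution with zero input, so that $|d^0|\le C\epsilon$. Let $\chi(t)$ be smooth, equal to $1$ for $t\le1/4$ and to $0$ for $t\ge1/2$. We seek $d=\chi d^0+\hat d$, where $\hat d$ has the source $-\rho\dot\chi d^0$ and vanishes at $t=0$ and $t=1$.

Extend $\rho$ to a positive function on $[0,3]$ which is $C^1$ across and beyond $x=1$. Extend $V$ and the source by zero, and impose $\hat d=0$ at $x=3$. The extended equation reduces to the form quoted above, as follows. If $\alpha_0>0$, write $\hat d=\zeta e$ with $\zeta>0$ smooth and satisfying the left boundary condition. Then $e_x(0,t)=0$, so we reflect evenly about $x=0$ and take even parts of controlled solutions. If $\alpha_0=0$, take $\zeta=1$ and do not reflect. In both cases the space variable $\int_0^x\rho\zeta^2$ gives the quoted form with $k=\rho\zeta^4$.

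So an additional source of $L^2$ norm at most $C\epsilon$, supported in $(2,3)\times(1/2,1)$, makes $\hat d$ vanish at $t=1$. Extend $\hat d$ by zero in time. Interior $W^{2,1}_p$ estimates near $x=1$ give $|\hat d(1,t)|+|\hat d_x(1,t)|\le C\epsilon$. Thus $\beta_1\hat d(1,t)+\alpha_1\hat d_x(1,t)$ is a null control for $d$. It lies in a ball $\mathcal B\subset L^\infty(0,1)$ of radius $C\epsilon$, with $C$ independent of $V$.

For $\varphi\in\mathcal B$, let $u^\varphi$ be the solution from $u^0$ with input $\bar f+\varphi$, and let
$$V^\varphi=\int_0^1G_u\big(x,\bar u+\lambda(u^\varphi-\bar u)\big)d\lambda.$$
Assign to $\varphi$ the nonempty convex set of null controls in $\mathcal B$ for the potential $V^\varphi$. Weak-$*$ convergence of $\varphi$ implies bounded $L^2$ convergence of $V^\varphi$, so this assignment has a weak-$*$ closed graph. The Kakutani--Fan theorem gives a fixed point $\varphi$. For it $u^\varphi-\bar u=d$, and so $u^\varphi(1)=\bar u(1)$.
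\end{proof}

We can now prove the main result of this paper.

\begin{framed}
\begin{theorem}\label{th:main}
Assume (H). Let $I$, $v$ and $w$ be as in Problem \ref{prob}, and let $J$ be given by \eqref{eq:J}. Then Problem \ref{prob} has a solution if and only if $J\subset I$.
\end{theorem}
\end{framed}
\begin{proof}
{\bf Necessity.} Let $f$ solve Problem \ref{prob}, with trajectory $u$. Let $I_0\subset I$ be a compact interval containing the values of $f$ and the inputs of $v$ and $w$. Cut off $G$ outside the ranges of $u$ and of all $\psi_y$ with $y\in[a,b]$. This changes neither $u$ nor the loop.

Take $P$ off the loop with $F(P)\notin I_0$, and let $\psi$ solve \eqref{eq:ode} with Cauchy data $P$ at $x=1$. We will show that $W(P)\ge0$. Since $W$ is locally constant, we may perturb $P$ so that $w-\psi$ is nonzero at $x=0$ and $x=1$. Let $\hat\psi^n$ be the profile of the scheme with right data $P$. Let $z^n$ solve the scheme from $v^n$ with input $f$. By Lemma \ref{lm:mono},
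$$S(z^n(T)-\hat\psi^n)\le S(v^n-\hat\psi^n)\qquad\text{for }n\gg1.$$

The function $w-\psi$ has finitely many zeros, all simple. By Lemma \ref{lm:steady}, the interior entries of $w^n-\hat\psi^n$ have the same sign pattern as $w-\psi$ for $n\gg1$. By Lemma \ref{lm:conv} and uniqueness, $U_n(T)\to w$ weakly. So for $n\gg1$, in each nodal interval of $w-\psi$, some entry of $z^n(T)-\hat\psi^n$ has the sign of $w-\psi$. The boundary entries of $z^n(T)-\hat\psi^n$ and $w^n-\hat\psi^n$ have equal signs. Therefore
$$S(w^n-\hat\psi^n)\le S(z^n(T)-\hat\psi^n)\le S(v^n-\hat\psi^n).$$
Lemma \ref{lm:wind}, with $\omega$ the closing segment, gives $W_n(P)\ge0$. Hence $W(P)\ge0$, and so $J\subset I_0\subset I$.

\noindent{\bf Sufficiency.} Choose bounded open intervals with $J\subset I'$, $\overline{I'}\subset I''$ and $\overline{I''}\subset I$. Choose an open disc $D\supset\Gamma([a,b])$. By (H) there is an $R$ such that $|\psi|+|\psi'|\le R-1$ for all solutions of \eqref{eq:ode} with Cauchy data in $\overline D$ at $x=1$. Cut off $G$ outside $|u|\le R+1$. These solutions and the loop are unchanged.

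For the cut-off equation, call a finite sequence $\bar u^1,\ldots,\bar u^M$ of solutions on the time interval $[0,1]$ an {\em $\epsilon$-path} if their inputs take values in $\overline{I''}$ and
$$|\bar u^l|\le R,\qquad\bar u^1\equiv v,\qquad\bar u^M\equiv w,\qquad\|\bar u^l(1)-\bar u^{l+1}(0)\|_\infty\le\epsilon.$$
Given an $\epsilon$-path, use Lemma \ref{lm:local} to transfer $\bar u^l(1)$ to $\bar u^{l+1}(1)$ for each $l$. By that lemma and \eqref{eq:comp}, the input and the state stay within $C\epsilon$ of those of $\bar u^{l+1}$. For small $\epsilon$, the concatenated input lies in a compact subset of $I$ and $|u|\le R+1$. The cut-off is then inactive, and Problem \ref{prob} is solved.

It remains to find an $\epsilon$-path for each $\epsilon>0$. If $F(\Gamma([a,b]))\subset\overline{I''}$, closely spaced steady states form one. Otherwise Lemma \ref{lm:steady} shows that Theorem \ref{th:disc} applies for $n\gg1$. By the last claim of that theorem and Lemma \ref{lm:steady}, the resulting orbits satisfy
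$$|U_n|\le R,\qquad|\partial_xU_n|\le R\qquad\text{on }[0,1]\times\R.$$
With these bounds, the convergence in Lemma \ref{lm:conv} is uniform in $(x,t)$. It follows that for $n\gg1$, the restriction of $U_n$ to {\em every} time interval $[l,l+1]$ is uniformly within $\epsilon/2$ of a solution bounded by $R$ with input in $\overline{I''}$. Otherwise a sequence of offending restrictions, translated in time, would contradict that lemma.

Fix such an $n$, so large that the interpolants of $v^n$ and $w^n$ are within $\epsilon/4$ of $v$ and $w$. For a large integer $l_0$, the states $U_n(-l_0)$ and $U_n(l_0)$ are within $\epsilon/2$ of $v$ and $w$. The approximating solutions for $-l_0\le l<l_0$, preceded by $v$ and followed by $w$, form an $\epsilon$-path.
\end{proof}

\section{Flat inputs}\label{sec6}

In this section we show that the recursion \eqref{eq:flat} can perform every feasible transfer. We do not need (H), but we assume analyticity.

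\smallskip
\noindent{\bf (A)} Over each interval of its partition, $g$ agrees with a $C^1$ function on $[0,1]\times O$ which is holomorphic in the second variable, where $O$ is a complex neighbourhood of $\R$.
\smallskip

Fix $s\in(1,2)$. For functions on a compact time interval define
$$\|y\|_r=\sum_{k\ge0}\frac{r^k}{(k!)^s}\|y^{(k)}\|_\infty.$$
By the Leibniz rule, $\|y\tilde y\|_r\le\|y\|_r\|\tilde y\|_r$. A solution $\bar u$ of \eqref{eq:pde}--\eqref{eq:bc} is a {\em Gevrey trajectory} if $\sup_x\|\bar u(x,\cdot)\|_r<\infty$ for some $r>0$. The next proposition shows that \eqref{eq:flat} is stable around any Gevrey trajectory, however large.

\begin{framed}
\begin{proposition}\label{pr:stab}
Assume (A), and let $\bar u$ be a Gevrey trajectory with flat output $\bar y$ and input $\bar f$. For each sufficiently small $r>0$ there are $C,\epsilon>0$ with the following property. If $h+\|y-\bar y\|_r\le\epsilon$, then the functions given by \eqref{eq:flat} satisfy, for $1\le j\le n+1$,
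$$\|u_j-\bar u(x_j,\cdot)\|_{r/20}+\Big\|\frac{u_j-u_{j-1}}h-\bar u_x(x_j,\cdot)\Big\|_{r/20}+\|f_n-\bar f\|_{r/20}\le C\big(h+\|y-\bar y\|_r\big).$$
\end{proposition}
\end{framed}
\begin{proof}
By Cauchy's estimates, $|\partial_u^mG|\le C_0K^mm!$ on the range of $\bar u$. Take $r$ so small that $\lambda=\|\bar u(x,\cdot)\|_r-\|\bar u(x,\cdot)\|_\infty\le1/(2K)$ for all $x$. The Fa\`a di Bruno formula gives
$$\frac1{m!}\|\partial_u^mG(x,\bar u)\|_r\le C_0K^m\sum_{l\ge0}\binom{m+l}{l}(K\lambda)^l\le2C_0(2K)^m.$$
Taylor expansion then provides $L,\epsilon_1>0$ such that
\begin{equation}\label{eq:nem}
\|G(x,\bar u+e)-G(x,\bar u)\|_\varrho\le L\|e\|_\varrho\qquad\text{if }\varrho\le r\text{ and }\|e\|_\varrho\le\epsilon_1.
\end{equation}
The same bounds hold for $G_x$. Since $\bar u_{xx}=\rho\bar u_t-G$, for small $r$ the function $x\mapsto\bar u_{xx}(x,\cdot)$ is bounded and piecewise Lipschitz in the norm $\|\cdot\|_r$.

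Let $e_j=u_j-\bar u(x_j,\cdot)$, $q_j=(e_j-e_{j-1})/h$ and $N_j=G(x_j,\bar u+e_j)-G(x_j,\bar u)$. Then
\begin{equation}\label{eq:err}
q_{j+1}=q_j+h\big(\rho(x_j)\dot e_j-N_j\big)+\tau_j,\qquad e_{j+1}=e_j+hq_{j+1}.
\end{equation}
As in Lemma \ref{lm:steady}, the local errors satisfy $\sum_j\|\tau_j\|_r\le Ch$. Define
$$E(e,q;\varrho)=\sum_{k\ge0}\frac{\varrho^k}{(k!)^s}\Big((k+1)\|e^{(k)}\|_\infty+\|q^{(k)}\|_\infty\Big).$$
Put $r_j=(r/2)\exp(-2jh)\geq r/20$ and $E_j=E(e_j,q_j;r_j)$. Since $k+1\le2^k$, we have $E_1\le C(h+\|y-\bar y\|_r)$.

Suppose that $E_j\le\epsilon_1$, and let $\varrho=r_j\exp(-h)$. Shifting the summation index gives
$$\|\dot e\|_\varrho=\frac1\varrho\sum_{k\geq1}\frac{\varrho^k}{(k!)^s}\,k^s\|e^{(k)}\|_\infty.$$
Because $s<2$, there is a $C_1$ such that $20\|\rho\|_\infty k^s/r+L\le(k+1)(k+C_1)$ for all $k\geq0$. By this and \eqref{eq:nem}, the first update in \eqref{eq:err} costs at most a factor $1+h(k+C_1)\le\exp(hk+hC_1)$ in the $k$th term of $E$, apart from $\tau_j$. The factor $\exp(hk)$ is absorbed by the change of radius, so
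$$E(e_j,q_{j+1};\varrho)\le\exp(C_1h)E_j+\|\tau_j\|_r.$$
The second update costs at most a factor $1+h(k+1)$, so $E_{j+1}\le\exp(h)E(e_j,q_{j+1};\varrho)$. For small $\epsilon$, induction gives $E_j\le C(h+\|y-\bar y\|_r)\le\epsilon_1$ for all $j$. The estimate for $f_n$ follows from the case $j=n+1$.
\end{proof}

\begin{framed}
\begin{theorem}\label{th:flat}
Assume (A), and suppose that Problem \ref{prob} has a solution on $[0,T_0]$. Let $T>T_0$ and $1<s<2$. Then there is a Gevrey function $y$ of order $s$ on $[0,T]$, equal to $a$ near $0$ and to $b$ near $T$, with the following properties. The inputs $f_n$ computed from $y$ by \eqref{eq:flat} and \eqref{eq:fdbc} satisfy
$$\|f_n-f\|_{C^k[0,T]}=O(h)\qquad\forall\,k\ge0,$$
where $f$ solves Problem \ref{prob} on $[0,T]$. For $n\gg1$, the input $f_n$ takes values in $I$ and transfers the scheme exactly from $v^n$ to $w^n$.
\end{theorem}
\end{framed}
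\begin{proof}
Fix $T_0<T_1<T_2<T_3<T$.

\noindent{\bf Step 1.} We smooth the given input. Extend it by the input of $v$ for $t<0$ and by that of $w$ for $t>T_0$, and let $u$ be the corresponding trajectory. Convolve the input with a nonnegative Gevrey function of order $s$ with integral $1$ and support in $[\epsilon,2\epsilon]$. The resulting inputs $f^\epsilon$ take values in a fixed compact subinterval of $I$.

On $[0,T+1]$, write the equation for the solution from $v$ as
\begin{equation}\label{eq:volt}
u^\epsilon=\ell^\epsilon+\Kscr G(\cdot,u^\epsilon).
\end{equation}
Here $\ell^\epsilon$ is the solution for $G=0$, and $\Kscr$ is the solution operator for a source term, which is bounded from $L^\infty_tL^2_x$ to $L^\infty$. The functions $\ell^\epsilon$ are uniformly bounded and converge in $C_tL^2_x$ to the corresponding function $\ell$ for $u$. Cut off $G$ above the level $\|u\|_\infty+\sup_\epsilon\|\ell^\epsilon-\ell\|_\infty+1$. Gronwall's inequality gives $u^\epsilon\to u$ in $C_tL^2_x$. By \eqref{eq:volt} the cut-off is then inactive for small $\epsilon$.

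\noindent{\bf Step 2.} We show that $u^\epsilon$ is a Gevrey trajectory on $[0,T]$, using the parameter trick of \cite{An90}. For bounded $V$, the Volterra operator $1-\Kscr V$ is invertible on $L^\infty$. By (A) and the analytic implicit function theorem applied to \eqref{eq:volt}, the map from the input to the solution is analytic near $f^\epsilon$ in the $L^\infty$ norms. For small $|\sigma|$ it sends $f^\epsilon(\cdot+\sigma)$ to $u^\epsilon(\cdot+\sigma)$, because $u^\epsilon=v$ for $t\le\epsilon$. The map $\sigma\mapsto f^\epsilon(\cdot+\sigma)$ is Gevrey of order $s$ with values in $L^\infty$, and composition with an analytic map preserves this class. This gives the required bounds on $\partial_t^ku^\epsilon$.

\noindent{\bf Step 3.} We correct the final state by cutting off the flat output, as in \cite{GL}. For $t\ge T_1$ and small $\epsilon$, the difference $d=u^\epsilon-w$ solves an autonomous equation with homogeneous boundary conditions. Let $X\subset C^1[0,1]$ be a fractional power space of $-\theta\partial_x^2$ with exponent in $(3/4,1)$. By parabolic smoothing, $d(T_2)\to0$ in $X$ as $\epsilon\to0$.

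For a sectorial operator and an analytic nonlinearity, the solution is a jointly analytic function of the positive elapsed time and of the initial state \cite[Section 3.4]{He}. Here it vanishes for the zero initial state. Cauchy's estimates therefore show that the flat output $y^\epsilon$ of $u^\epsilon$ satisfies $\|y^\epsilon-b\|_r\to0$ on $[T_3,T]$, for each fixed $r$.

Let $\chi$ be a Gevrey function of order $s$, equal to $1$ in a neighbourhood of $[0,T_3]$ and to $0$ near $T$. Put $y=b+\chi(y^\epsilon-b)$. For small $\epsilon$, Proposition \ref{pr:stab} applies on $[T_3,T]$ with $\bar u\equiv w$. It bounds the $u_j$ and their difference quotients in $\|\cdot\|_{r/20}$, uniformly in $n$. By \eqref{eq:fd}, each time derivative of the second difference quotients is bounded too. By the Arzel\`a--Ascoli theorem, a subsequence converges to a Gevrey trajectory $\hat u$ on $[T_3,T]$ with flat output $y$. Its input is within $C\|y-b\|_r$ of that of $w$, so it lies in $I$ for small $\epsilon$. Fix such an $\epsilon$.

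The recursion \eqref{eq:flat} is local in time. Near $T_3$ we have $y=y^\epsilon$, so Proposition \ref{pr:stab} with $\bar u=u^\epsilon$ gives $\hat u=u^\epsilon$ there. In the same way $\hat u=w$ near $T$. Thus $u^\epsilon$ and $\hat u$ join to form a Gevrey trajectory from $v$ to $w$, with flat output $y$ and a continuous input $f$ with values in $I$. Proposition \ref{pr:stab}, applied to this trajectory, gives $\|f_n-f\|_{r/20}\le Ch$ for some $r>0$. The remaining claims follow from this and from the constancy of $y$ near $0$ and $T$.
\end{proof}

\section{The Dirichlet problem and examples}\label{sec7}

We now consider the equation of \cite{CT}, rescaled to the unit interval:
\begin{equation}\label{eq:CT}
u_t=u_{xx}+g(u),\qquad u(0,t)=0,\qquad u(1,t)=f(t).
\end{equation}
Here $\psi_y(0)=0$ and $\psi_y'(0)=y$. Hypothesis (H) can fail, for instance when $g(u)=u-u^3$. Call $y$ a {\em barrier} if $\psi_y$ blows up in $(0,1]$ or if $\psi_y(1)\notin I$. For a steady state $v$, let $Z(v,y)$ be the number of zeros of $v-\psi_y$ in the part of $(0,1)$ where $\psi_y$ exists.

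\begin{framed}
\begin{corollary}\label{cor:CT}
Let $g\in C^2(\R)$ have a bounded set of zeros. Let $I$, $v$ and $w$ be as in Problem \ref{prob}, where $I=\R$ is allowed. Then Problem \ref{prob} for \eqref{eq:CT} has a solution if and only if $Z(w,y)<Z(v,y)$ for every barrier $y$ between $a$ and $b$.
\end{corollary}
\end{framed}
\begin{proof}
First assume (H), and let $y\in[a,b]$ be a barrier. Let $d=(\psi_\eta-\psi_y)/(\eta-y)$, extended continuously to $\eta=y$. Let $\vartheta(\eta)$ be the argument of $(d,d')$ at $x=1$, followed continuously from the value $\pi/2$ at $x=0$. This vector never vanishes, and it crosses the vertical axis clockwise as $x$ increases. Hence $Z(v,y)$ and $Z(w,y)$ are the values of $\lfloor1/2-\vartheta(\eta)/\pi\rfloor$ at $\eta=a$ and $\eta=b$.

Let $W_\pm$ be the winding numbers on the two sides of the curve at $\Gamma(y)$. Let $\Delta$ be the change of argument, seen from $\Gamma(y)$, along the closing segment. Then $2\pi W_\pm=\vartheta(b)-\vartheta(a)+\Delta\pm\pi$. The segment misses the vertical line through $\Gamma(y)$, so replacing $\vartheta(b)$ by $\vartheta(b)+\Delta$ does not change the integer part above. It follows that
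$$Z(v,y)-Z(w,y)=W_++W_-.$$
As $W_+-W_-=1$, this number is positive exactly when both $W_\pm\ge0$. Remark \ref{rm:local} and Theorem \ref{th:main} give the result.

Next drop (H) and let $I$ be bounded. Choose $M$ so that $(-M,M)$ contains $\overline I$, the zeros of $g$ and the ranges of $v$ and $w$. If $g<0$ on $[M,\infty)$, modify $g$ beyond $M$ so that it is bounded there and still negative. If $g>0$ on $(-\infty,-M]$, modify it in the corresponding way. The new function has a primitive bounded below by $-C(1+|u|)$, so it satisfies (H).

By the maximum principle, no trajectory from $v$ with input in $I$ enters a modified range, for either equation. If $\psi_y$ reaches a modified range, then by convexity or concavity it never comes back. In that case $y$ is a barrier for both equations, with the same numbers $Z$. All other $\psi_y$ are the same for both equations. This proves the result for bounded $I$.

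If $I$ is unbounded, the problem is solvable exactly when it is solvable for some $I_k=I\cap(-k,k)$. Barriers for $I$ are barriers for $I_k$, which gives necessity. Suppose that the condition holds for $I$, but fails for each large $k$ at a barrier $y_k$ for $I_k$. Then $|\psi_{y_k}(1)|\ge k$. So for a limit point $y_*$ of the $y_k$, the solution $\psi_{y_*}$ blows up, and $y_*$ is a barrier for $I$.

Fix $M$ as above for one bounded interval $I_k$. The solution $\psi_{y_*}$ must enter the interior of a modified range at some $x<1$, and nearby solutions do so too. They do not meet $v$ or $w$ afterwards, and the earlier zeros are simple. Hence $Z(v,\cdot)$ and $Z(w,\cdot)$ are constant near $y_*$. The condition therefore fails at $y_*$, which is a contradiction.
\end{proof}

We end with two examples in which $J$ can be found by hand. Both satisfy (H).

{\em An ignition model.} Let $u_t=u_{xx}+2e^u$ with $u_x(0,t)=0$ and $u(1,t)=f(t)$. The steady states are $2\log(\lambda/\cosh\lambda x)$ for $\lambda>0$, and
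$$\Gamma=\big(2\log(\lambda/\cosh\lambda),\,-2\lambda\tanh\lambda\big).$$
The second coordinate decreases with $\lambda$. The first has a single maximum $f_*\approx-0.82$, attained where $\lambda\tanh\lambda=1$. Each input $f_0<f_*$ sustains a cold state and a hot state. The loop from the cold state to the hot one is simple and clockwise, so $J=[f_0,f_*]$. For the reverse transfer $J=\{f_0\}$. Heating therefore needs inputs up to the fold value, while cooling is possible within any neighbourhood of $f_0$.

{\em Reversing a pattern.} In \eqref{eq:CT} let $g(u)=u^3$. Let $v=\psi_a\ne0$ satisfy $v(1)=0$, have $k$ interior extrema and be negative near $x=1$. We wish to reach $w=-v=\psi_{-a}$. Let $|y|<|a|$ and $\psi_y(1)\ne0$. Conservation of energy gives $|\psi_y|<\max|v|$, and $|v'|>|\psi_y'|$ wherever $v=\psi_y$.

So $v-\psi_y$ has exactly one zero between consecutive extrema of $v$, and none between $x=0$ and the first extremum. It has one after the last extremum exactly when $\psi_y(1)<0$. The same holds for $w$ with the last inequality reversed. Therefore
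$$Z(v,y)-Z(w,y)=-\operatorname{sign}\psi_y(1).$$
With $m=\max_{|y|\le|a|}|\psi_y(1)|$, Corollary \ref{cor:CT} shows that the pattern can be reversed exactly when $I\supset[0,m]$. Following the path of steady states would require $I\supset[-m,m]$, which is twice the necessary range.

\end{document}
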